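# List Learning from Arbitrary Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning, each training instance comes with a set of candidate labels, one of which is correct. Guarantees for recovering that label rest on assumptions about how the false candidates arise. We determine what can be learned without any such assumption, when candidate sets have at most $k$ labels and the learner may predict a list of $m$ labels. For all $k$ and $m$ and every countable label space, we characterize the learnable hypothesis classes by the list DS dimension together with a new *array dimension*. If both are at most $d$, then $\widetilde O_m(d/\epsilon^m)$ examples suffice for error $\epsilon$. For $m\ge k\ge2$, this is optimal up to logarithmic factors and factors depending on $m$, and every real exponent between $1$ and $m$ is the exact rate of some class. Every PAC learnable class can already be learned with $m=k$. For these classes, we determine the worst-case sample complexity up to universal constants.

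## 1 Introduction

Partial label learning (PLL), also called superset learning, is a standard model of weak supervision. A training instance is annotated with several candidate labels, as when a face in a photograph is annotated with all the names in the caption (Cour et al., 2011). The theory of PLL assumes that the false candidates vary enough for the true label to be identified (Liu and Dietterich, 2014; Cabannes et al., 2020). This assumption is restrictive. It fails as soon as two people always appear in the same captions.

When the true label cannot be identified, one can still try to predict a short list that contains it. Some structure is needed even for this. Cauchois et al. (2022) show that a set predictor that is valid for all distributions must cover the false candidates as well as the true label. If one candidate is drawn uniformly at random, it must therefore output almost the whole label space. We keep the usual premise of PAC learning, that the true labels come from a known class $\mathcal H$, and assume nothing about the false candidates. *For which classes can candidate sets of size $k$ be turned into accurate lists of size $m$, and how many examples does this take?*

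To our knowledge, answers were available only in special cases. Charikar and Pabbaraju (2023) settle precise labels, $k=1$. For $k=m$, results on learning from demonstrations cover finite classes (Joshi et al., 2025) and finite label spaces $\mathcal Y$ (Hanneke et al., 2026a). In the latter bound, the exponent of $1/\epsilon$ is $\binom{|\mathcal Y|-1}{m-1}$.

We give a characterization for all $k$, all $m$ and all countable $\mathcal Y$, with exponent $m$ and no dependence on $|\mathcal Y|$ (Theorem 2). This exponent is optimal for $m\geq k\ge 2$, and all real exponents in $[1,m]$ occur (Theorem 5). In contrast, precise labels never require an exponent above $1$. It follows from the characterization that a class learnable from pairs of candidates is learnable from $k$ candidates with lists of size $O(k)$ (Theorem 3). Finally, for classes of DS dimension at most $d$, with $d\ge2$ and $m\ge k\ge2$, the worst-case sample complexity for small $\epsilon$ is

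$$\Theta\left(\frac d\epsilon\cdot\frac{\ln(m/\epsilon)}{\ln(2m/k)}\right)$$

with universal constants (Theorems 1 and 4).

## 2 Background

### 2.1 Partial Label Learning

Let the instance space $\mathcal X$ and the label space $\mathcal Y$ be countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A *$k$-source* consists of a target $h^*\in\mathcal H$ and a distribution $P$ over pairs $(x,S)$, with $S\subseteq\mathcal Y$, such that almost surely

$$h^*(x)\in S\qquad\text{and}\qquad |S|\le k .$$

The learner observes an i.i.d. sample $\mathcal O=((x_i,S_i))_{i=1}^n$ from $P$. A hypothesis $h$ is *consistent* with $\mathcal O$ if $h(x_i)\in S_i$ for all $i$.

Earlier analyses restrict $P$. The *ambiguity degree* of Cour et al. (2011) is the largest probability with which a given false label is a candidate for a given instance. Liu and Dietterich (2014) prove that consistent hypotheses generalize if this degree is below one, $\mathcal Y$ is finite, and $\mathcal H$ has finite Natarajan dimension. Cabannes et al. (2020) and Wang et al. (2020) use related identifiability conditions. In a $k$-source, the false candidates may depend arbitrarily on $x$ and $h^*$. In particular, they may follow other hypotheses of $\mathcal H$.

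### 2.2 List Learning

An *$m$-list function* $T$ assigns to each instance a set of at most $m$ labels. It *covers* $h$ at $x$ if $h(x)\in T(x)$. Let $n_{k,m}(\mathcal H,\epsilon)$ be the least $n$ for which some learner, possibly randomized, maps $\mathcal O$ to an $m$-list function $T$ such that

$$\mathbb P\big(h^*(x_{\rm new})\notin T(x_{\rm new})\big)\le\epsilon \tag{1}$$

for every $k$-source. The probability, called the *error*, is over the sample, the learner and a fresh instance $x_{\rm new}$. No candidate set is shown for $x_{\rm new}$. The class is *$(k,m)$-learnable* if $n_{k,m}(\mathcal H,\epsilon)<\infty$ for all $\epsilon>0$. By Markov's inequality, the usual $(\epsilon,\delta)$ definition gives the same learnable classes.

The case $m<k$ is immediate. If $\mathcal H$ takes at most $m$ values at each instance, we output all of them. If it takes $m+1$ values at some $x$, the source that always shows $x$ with these candidates forces error at least $1/(m+1)$ for some target. **From now on, $m\ge k$.**

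We also need classes $\mathcal G$ of partial functions. A *pattern* of $\mathcal G$ on $x_1,\dots,x_t$ is a vector $(g(x_1),\dots,g(x_t))$ with $g\in\mathcal G$ defined at all these points. A finite nonempty set $B$ of vectors is an *$\ell$-pseudo-cube* if, for each $b\in B$ and each coordinate $i$, at least $\ell$ members of $B$ differ from $b$ exactly in coordinate $i$. The *$\ell$-DS dimension* $d_\ell(\mathcal G)$ is the supremum of all $t$ such that the patterns on some $t$ points contain an $\ell$-pseudo-cube. Such points are necessarily distinct.

The DS dimension $d_1$ is due to Daniely and Shalev-Shwartz (2014), and it characterizes PAC learnability (Brukhim et al., 2022). More generally, $\mathcal H$ is $(1,\ell)$-learnable if and only if $d_\ell(\mathcal H)<\infty$ (Charikar and Pabbaraju, 2023). We call $\mathcal H$ *list learnable* if this holds for some $\ell$. We use two results about these dimensions.

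**Fact 1** (Pabbaraju, 2026, Theorem 1, with the orientation and compactness lemmas used there). *If $W\subseteq\mathcal Y^t$ has $d_\ell(W)\le d$, there are maps $\lambda_1,\dots,\lambda_t$ from $\mathcal Y^{t-1}$ to sets of at most $\ell$ labels such that every $w\in W$ has at most $d$ coordinates $i$ with $w_i\notin\lambda_i(w_{-i})$.*

**Fact 2** (Hanneke et al., 2026b, Theorem 2.1). *If $W\subseteq S_1\times\dots\times S_t$ with all $|S_i|\le k$, and $d_1(W)\le d$ with $1\le d\le t$, then $|W|\le\sum_{i\le d}\binom ti(k-1)^i\le(etk/d)^d$.*

Appendix A derives two standard consequences of Fact 1: a predictor with error $d/(t+1)$ from $t$ precise examples, and a sample compression scheme. We also use the Chernoff bound: a binomial variable $B$ with mean at most $\mu$ satisfies

$$\mathbb P(B\ge a)\le(e\mu/a)^a\qquad\text{for all }a>0. \tag{2}$$

### 2.3 Learning from Demonstrations

The closest earlier work concerns tasks with several correct answers, one of which is demonstrated for each training instance. Our case $k=m$ is such a task: an answer is a list of size $m$, and it is correct if it contains $h^*(x)$. Joshi et al. (2025) show that $O(\ln|\mathcal H|/\epsilon)$ demonstrations suffice for a finite class.

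Hanneke et al. (2026a) characterize learnability when each instance has at most $r$ correct answers. They obtain sample complexity $\widetilde O(\epsilon^{-r})$ and show that the exponent $r$ is necessary in their model. For finite $\mathcal Y$ and $k=m$, their theorem applies to our problem with $r=\binom{|\mathcal Y|-1}{m-1}$. With ten labels and $m=3$, this exponent is $36$, whereas ours is $3$. The idea of studying tuples of hypotheses that admit the same feedback, which we also use, appears in their work.

Their characterization does not cover $k<m$, where padding the candidate sets loses information. Nor does it cover infinite $\mathcal Y$ with $m\geq2$, where $r$ is infinite. They show that without a bound on $r$, no dimension with finite witnesses characterizes learnability in their general model.

## 3 List Learning from Arbitrary Partial Labels

A first approach is to train a predictor on every consistent labeling of the sample and to output all their predictions. This is valid because the hidden precise sample is among those labelings. Javanmardi et al. (2023) use the same reasoning to obtain conformal coverage from the worst case over candidates. The difficulty is that the resulting list can be very long.

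For PAC learnable classes, a second batch of data reduces the list to $m$ labels. Consider the following procedure.

1. Draw $n_1$ examples. For each pattern $g$ of $\mathcal H$ on their instances with $g\in S_1\times\dots\times S_{n_1}$, let $f_g:\mathcal X\to\mathcal Y$ be the predictor of Lemma A.1, with $\ell=1$, trained on the labels $g$. Empty predictions are filled arbitrarily. Give each $f_g$ weight $1$.
2. For $t=1,\dots,n_2$, define the weight of a label $y$ at $x$ as the total weight of the $f_g$ with $f_g(x)=y$. Let $T_t(x)$ consist of the $m$ heaviest labels, or of all labels of positive weight if there are fewer. Draw a fresh example $(x'_t,S'_t)$. Multiply the weight of $f_g$ by $1+m/(2k)$ if $f_g(x'_t)\in S'_t\setminus T_t(x'_t)$, and by $1/2$ if $f_g(x'_t)\notin S'_t$.
3. Output $T_t$ for a uniformly random $t$.

The first step follows Hopkins et al. (2022). The second adapts the update of Joshi et al. (2025), which raises the weight of hypotheses that the prediction would have failed.

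**Theorem 1.** *There is a universal constant $C$ such that, if $d_1(\mathcal H)\le d$ with $d\ge1$, and $\epsilon\le1/2$, then*

$$n_{k,m}(\mathcal H,\epsilon)\le C\,\frac d\epsilon\cdot\frac{\ln(m/\epsilon)}{\ln(2m/k)} .$$

*Proof.* Let $n_1=\lceil6d/\epsilon\rceil$ and $\lambda=m/(2k)$. By Fact 2, there are at most $(20k/\epsilon)^d$ predictors $f_g$. One of them, $f^*$, is trained on the true labels, and its expected error is at most $\epsilon/6$.

We claim that the total weight never increases. In round $t$, let $j\le k$ be the number of labels of positive weight in $S'_t\setminus T_t(x'_t)$. If $j=0$, no weight grows. Otherwise $|T_t(x'_t)|=m$. Let $w$ be the smallest weight of a label in this list. The total gain is at most $\lambda jw$. At least $m-k+j$ labels of the list lie outside $S'_t$, so the total loss is at least $(m-k+j)w/2$. The claim follows from $jm/k\le m-k+j$.

Let $A$ count the rounds in which the weight of $f^*$ grows, and let $E$ count those with $f^*(x'_t)\ne h^*(x'_t)$. The weight of $f^*$ is halved at most $E$ times, so $(1+\lambda)^A2^{-E}\le(20k/\epsilon)^d$. Every round with $h^*(x'_t)\notin T_t(x'_t)$ is counted by $A$ or by $E$. Since $\lambda\ge1/2$, the number of such rounds is at most

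$$A+E\le\frac{d\ln(20k/\epsilon)}{\ln(1+\lambda)}+3E .$$

As $x'_t$ is independent of $T_t$, the error of the output is the expected number of these rounds divided by $n_2$. Since $\mathbb E[E]\le n_2\epsilon/6$, it suffices to take

$$n_2=\left\lceil\frac{2d\ln(20k/\epsilon)}{\epsilon\ln(1+\lambda)}\right\rceil .$$

The bound on $n_1+n_2$ follows from $(1+\lambda)^2\ge2m/k$ and $m/\epsilon\ge2m/k\ge2$. ∎

Thus a PAC learnable class never needs lists longer than the candidate sets. For list learnable classes, the situation is different. The class of all functions $\mathbb N\to\mathbb N$ that take at most two values is $(1,2)$-learnable, by predicting the labels seen so far. Now let each $x$ carry the candidate set $\{0,y_x\}$, with $y_x$ unpredictable. For every $y$, the function that equals $y$ where $y_x=y$, and $0$ elsewhere, is a possible target. No short list serves all these targets. The next definition captures obstructions of this kind.

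**Definition.** A *$(k,m)$-array* is a matrix $M$ of labels, with rows and columns indexed by $\{0,\dots,m\}$, whose diagonal entries are pairwise distinct and whose rows each contain at most $k$ distinct labels. Distinct points $x_1,\dots,x_t$ are *$(k,m)$-shattered* by $\mathcal H$ if there are $(k,m)$-arrays $M^1,\dots,M^t$ such that

$$\big(M^1_{r_1,j},\dots,M^t_{r_t,j}\big)$$

is a pattern of $\mathcal H$ on these points, for every column $j$ and all rows $r_1,\dots,r_t$. The *array dimension* $a_{k,m}(\mathcal H)$ is the supremum of the sizes of shattered sets.

A row represents a candidate set, and a column represents one way of explaining all the candidate sets. The class above $(2,2)$-shatters every finite set, using at each point the array

$$\begin{pmatrix}0&0&0\\0&1&0\\0&0&2\end{pmatrix}.$$

For $k=1$, the rows are constant, and $a_{1,m}$ is the $m$-Natarajan dimension, which is at most $d_m$.

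Our learner for general classes rests on two lemmas. The first shows that any $m+1$ consistent hypotheses can be covered by list functions that have a short description and never admit $m+1$ distinct values.

A *description* is a sequence of at most $L$ pairs $(i,\text{tag})$, where $i\in[n]$ and the tag comes from a finite set $\Sigma$. A *decoder* maps a description, together with the examples $(x_i,S_i)$ at the indices it mentions, to set-valued functions $\Lambda_0,\dots,\Lambda_m$ on $\mathcal X$. The decoder sees no other part of the sample.

**Lemma 3.1.** *Let $d\ge\max\{1,d_\ell(\mathcal H),a_{k,m}(\mathcal H)\}$ be an integer, and let $n\ge2$. There is a decoder with $|\Sigma|\le C_{\ell,m}$ and $L\le C_{\ell,m}\,d\ln n$ that has the following property. For every sample $\mathcal O$ of size $n$ with all $|S_i|\le k$, and all $h_0,\dots,h_m\in\mathcal H$ consistent with $\mathcal O$, some description decodes to functions such that*

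1. *$h_j(x_i)\in\Lambda_j(x_i)$ for all $i$ and $j$, and*
2. *for no $x\in\mathcal X$ are there pairwise distinct labels $y_0\in\Lambda_0(x),\dots,y_m\in\Lambda_m(x)$.*

*Proof.* We first reduce to finitely many label vectors per instance. Then we exclude one member of each forbidden set of vectors, a device also used by Bressan et al. (2025).

By Lemma A.2, each $h_j$ is covered on $x_1,\dots,x_n$ by an $\ell$-list function $f_j$ that is determined by $O_\ell(d\ln n)$ examples $(x_i,h_j(x_i))$. Fix an order on $\mathcal Y$. For $u=(u_0,\dots,u_m)\in[\ell]^{m+1}$, let $v_u(x)$ be the vector whose $j$-th entry is the $u_j$-th element of $f_j(x)$. It is undefined if one of these lists is too short. Different indices $u$ give different vectors.

Call $J\subseteq[\ell]^{m+1}$ *critical at $x$* if the vectors $v_u(x)$, $u\in J$, are defined and form the set of rows of a $(k,m)$-array. In that case $2\le|J|\le m+1$, because an array with identical rows would have $m+1>k$ distinct labels in a row.

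For each $J$ with $2\le|J|\le m+1$, define a class $\mathcal G_J$ of partial functions from $\mathcal X$ to $J$. Each tuple $(h'_0,\dots,h'_m)\in\mathcal H^{m+1}$ contributes one function. It maps $x$ to $u\in J$ if $J$ is critical at $x$ and $(h'_0(x),\dots,h'_m(x))=v_u(x)$, and it is undefined otherwise. We claim that

$$d_{|J|-1}(\mathcal G_J)\le a_{k,m}(\mathcal H). \tag{3}$$

Indeed, a $(|J|-1)$-pseudo-cube in $J^t$ is closed under changing any coordinate, so it equals $J^t$. Suppose that $\mathcal G_J$ has all these patterns on $t$ points. At each point $x$, choose an array whose set of rows is $\{v_u(x):u\in J\}$. Every choice of one row per point is realized by a tuple in $\mathcal H^{m+1}$, and the $j$-th member of the tuple realizes the entries in column $j$. Hence the points are $(k,m)$-shattered, which proves (3).

For each sample index $i$, let $u^{(i)}$ satisfy $v_{u^{(i)}}(x_i)=(h_0(x_i),\dots,h_m(x_i))$. This vector has at most $k$ distinct entries, since they all lie in $S_i$. For a fixed $J$, consider the examples $(x_i,u^{(i)})$ for which $J$ is critical at $x_i$ and $u^{(i)}\in J$. They agree with a member of $\mathcal G_J$. By (3) and Lemma A.2, they are covered by a $(|J|-1)$-list function $e_J$ that is determined by $O_m(d\ln n)$ of them, given $f_0,\dots,f_m$.

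Let $U(x)$ be the set of all $u$ such that

- $v_u(x)$ is defined and has at most $k$ distinct entries, and
- $u\in e_J(x)$ for every $J$ that contains $u$ and is critical at $x$.

Let $\Lambda_j(x)$ be the set of $j$-th entries of the vectors $v_u(x)$ with $u\in U(x)$. Property 1 holds because $u^{(i)}\in U(x_i)$.

Suppose that property 2 fails at $x$. For each $j$, choose $u^j\in U(x)$ such that the $j$-th entry of $v_{u^j}(x)$ is $y_j$. The rows $v_{u^0}(x),\dots,v_{u^m}(x)$ form a $(k,m)$-array, so $J=\{u^0,\dots,u^m\}$ is critical at $x$. The definition of $U(x)$ then gives $J\subseteq e_J(x)$, contradicting $|e_J(x)|<|J|$.

It remains to encode the construction. An example used for $f_j$ is recorded by its index, tagged with $j$ and the position of $h_j(x_i)$ in $S_i$. An example used for $e_J$ is recorded by its index, tagged with $J$ and $u^{(i)}$. The decoder reconstructs first the $f_j$, then the $e_J$, and then the $\Lambda_j$. On a malformed description it returns empty sets. There are at most $\ell^{(m+1)^2}$ sets $J$, and $k\le m$, which gives the bounds on $L$ and $|\Sigma|$. ∎

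The second lemma turns a statement about every $m+1$ hypotheses into one list function for all of them.

**Lemma 3.2.** *Let $\nu$ be a distribution on a finite set $Z$, and let $V\subseteq\mathcal Y^Z$. Suppose that for all $g_0,\dots,g_m\in V$,*

$$\nu\{z:\ g_0(z),\dots,g_m(z)\text{ are pairwise distinct}\}\le\eta .$$

*Then there is an $m$-list function $T$ on $Z$ with $\nu\{z:g(z)\notin T(z)\}\le(m+1)\eta^{1/m}$ for every $g\in V$.*

*Proof.* First let $V$ be finite, and let $\mu$ be a distribution on $V$. At each $z$, list the $m$ most probable values of $g(z)$ under $\mu$, and let $\tau(z)$ be the probability of the remaining values. Draw $g_0,\dots,g_m$ independently from $\mu$. Given the earlier draws, each of the last $m$ draws has a new value at $z$ with probability at least $\tau(z)$. Hence $\mathbb E_\nu[\tau^m]\le\eta$, and Jensen's inequality gives $\mathbb E_\nu[\tau]\le\eta^{1/m}$.

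By the minimax theorem, there is a random $m$-list function whose expected $\nu$-error is at most $\eta^{1/m}$ against every $g\in V$. Its inclusion probabilities $q(z,y)\in[0,1]$ satisfy

$$\sum_yq(z,y)\le m\quad\text{for all }z,\qquad \mathbb E_{z\sim\nu}\big[1-q(z,g(z))\big]\le\eta^{1/m}\quad\text{for all }g\in V. \tag{4}$$

Each constraint in (4) defines a closed subset of the compact space $[0,1]^{Z\times\mathcal Y}$. By the finite intersection property, (4) also has a solution when $V$ is infinite.

Set $T(z)=\{y:q(z,y)>m/(m+1)\}$. This set has at most $m$ elements, and $g(z)\notin T(z)$ implies $1-q(z,g(z))\ge1/(m+1)$. Markov's inequality completes the proof. ∎

We can now establish the characterization.

**Theorem 2.** *For all $m\ge k\ge1$, the following are equivalent.*

*(a) $\mathcal H$ is $(k,m)$-learnable.*

*(b) $d_m(\mathcal H)$ and $a_{k,m}(\mathcal H)$ are finite.*

*(c) $\mathcal H$ is list learnable and $a_{k,m}(\mathcal H)$ is finite.*

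*Moreover, if $d=\max\{1,d_\ell(\mathcal H),a_{k,m}(\mathcal H)\}$ is finite, then for all $\epsilon\in(0,1)$,*

$$n_{k,m}(\mathcal H,\epsilon)\le C_{\ell,m}\,\frac{d}{\epsilon^m}\,\ln^2\frac{2d}\epsilon , \tag{5}$$

*where $C_{\ell,m}$ depends only on $\ell$ and $m$.*

*Proof.* We first show that (a) implies (b). If instances are uniform on $t$ points, the test point is absent from a sample of size $n$ with probability at least $1-n/t$.

Suppose that the $t$ points carry an $m$-pseudo-cube. Choose the target's pattern uniformly from it, and use singleton candidate sets. Given the labels of all other points, the label of an unseen test point is uniform on at least $m+1$ values. The average error is therefore at least $(1-n/t)/(m+1)$.

Suppose instead that the points are $(k,m)$-shattered. Choose rows $r_1,\dots,r_t$ and a column $j$ independently and uniformly. Give the $i$-th point the candidate set formed by row $r_i$ of $M^i$, and choose a target whose label there is $M^i_{r_i,j}$ for all $i$. This is a $k$-source. If the test point is the $i$-th point and is unseen, then $(r_i,j)$ is independent of the learner's list. The list omits some diagonal entry of $M^i$, and $(r_i,j)$ selects this entry with probability $(m+1)^{-2}$. The average error is therefore at least $(1-n/t)/(m+1)^2$.

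If either dimension is infinite, we may take $t\ge2n$ for every $n$, so (a) fails. Clearly (b) implies (c). It remains to prove (5), which shows that (c) implies (a).

*The learner.* We use $2n-1$ examples. The first $n$ form $\mathcal O$. Let $z_1,\dots,z_{n-1}$ be the remaining instances, let $z_n=x_{\rm new}$, and let $\nu$ be the empirical distribution of $z_1,\dots,z_n$. As in full conformal prediction (Vovk et al., 2005), the test point enters the construction symmetrically with the others.

Let $\mathcal L$ be the family of all functions $\Lambda_j$ that the decoder of Lemma 3.1 produces from $\mathcal O$. It is indexed by descriptions and by $j$, so it has at most $K=(m+1)(n|\Sigma|+1)^L$ indices. Put

$$\beta=\frac{2\ln(Kn)}n=O_{\ell,m}\left(\frac{d\ln^2n}{n}\right).$$

We take $n$ large enough that $8\beta<1$. Then $L\le\ln K\le n/2$.

Call $h\in\mathcal H$ *plausible* if it is consistent with $\mathcal O$ and every $\Lambda\in\mathcal L$ that covers $h$ on $x_1,\dots,x_n$ satisfies $\nu\{z:h(z)\notin\Lambda(z)\}\le8\beta$.

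Let $h_0,\dots,h_m$ be plausible, and take $\Lambda_0,\dots,\Lambda_m$ from Lemma 3.1. If $h_0(z),\dots,h_m(z)$ are pairwise distinct, property 2 gives $h_j(z)\notin\Lambda_j(z)$ for some $j$. By property 1 and plausibility, such points $z$ have $\nu$-measure at most $8(m+1)\beta$. Lemma 3.2 now yields an $m$-list function $T_{\mathcal O,\nu}$ on the support of $\nu$ whose $\nu$-error against every plausible hypothesis is at most $(m+1)(8(m+1)\beta)^{1/m}$. Fix one such function for each pair $(\mathcal O,\nu)$. The learner predicts $T_{\mathcal O,\nu}(x_{\rm new})$.

*The target is plausible with high probability.* We apply the compression argument of Littlestone and Warmuth (1986) to the hidden precise labels. Fix a description and an index $j$, and condition on the at most $L$ examples that the description mentions. This fixes $\Lambda_j$. Let $p=P(h^*(x)\notin\Lambda_j(x))$.

- If $p>\beta$, then $\Lambda_j$ covers $h^*$ on all other examples of $\mathcal O$ with probability at most $e^{-\beta n/2}=1/(Kn)$.
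- If $p\le\beta$, then by (2) its $\nu$-error against $h^*$ exceeds $8\beta$ with probability at most $(e/8)^{8\beta n}\le1/(Kn)$.

The target is always consistent with $\mathcal O$. By a union bound, it is plausible with probability at least $1-1/n$.

*The error.* The instances $z_1,\dots,z_n$ are exchangeable given $\mathcal O$, and $T_{\mathcal O,\nu}$ does not depend on their order. Hence

$$\mathbb P\big(h^*(z_n)\notin T_{\mathcal O,\nu}(z_n)\big)=\mathbb E\big[\nu\{z:h^*(z)\notin T_{\mathcal O,\nu}(z)\}\big]\le(m+1)\big(8(m+1)\beta\big)^{1/m}+\frac1n .$$

This is at most $\epsilon$ when $n$ is a sufficiently large multiple of $d\epsilon^{-m}\ln^2(2d/\epsilon)$, with the multiple depending only on $\ell$ and $m$. ∎

Theorem 2 also tells us how the necessary list size grows with $k$. Let $m^*(k)$ be the least $m\ge k$ for which $\mathcal H$ is $(k,m)$-learnable, or $\infty$ if there is none.

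A *fan of order $s$* on distinct points $x_1,\dots,x_t$ consists of labelings $b_0,\dots,b_{s-1}$ that are pairwise different at every point, such that for each $j$, every vector in $\prod_i\{b_0(x_i),b_j(x_i)\}$ is a pattern of $\mathcal H$. Let $\varphi$ be the supremum of all $s$ for which fans of order $s$ exist on arbitrarily many points, with $\varphi=1$ if there is no such $s$.

**Theorem 3.** *Let $k\ge2$. If $\mathcal H$ is not list learnable, then $m^*(k)=\infty$. Otherwise,*

$$\max\{k,\varphi\}\le m^*(k)\le k\varphi .$$

*In particular, $m^*(k)\le k\,m^*(2)$.*

*Proof.* The first statement is immediate from Theorem 2. Given a fan of order $m+1$, form at each point $x$ the array with diagonal $b_0(x),\dots,b_m(x)$ and all other entries equal to $b_0(x)$. Its rows have at most two distinct labels, and these arrays shatter the points of the fan. By Theorem 2, $(k,m)$-learnability therefore requires $m\ge\varphi$.

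Now let $\varphi$ be finite, let $m=k\varphi$, and suppose that $t$ points are $(k,m)$-shattered. At each point, row $0$ has $k\varphi+1$ entries and at most $k$ distinct labels. It is thus constant on some $\varphi+1$ columns, with a value that we call $b_0(x)$. In at least $\varphi$ of these columns, the diagonal entry differs from $b_0(x)$. Choose $\varphi$ such columns.

At least $t/2^{m+1}$ points share the same choice of columns. On these points, $b_0$ and the chosen diagonal entries form a fan of order $\varphi+1$, because in column $j$ we may select row $0$ or row $j$ freely at each point. Hence $t$ is bounded, and Theorem 2(c) applies. ∎

Both bounds are attained when $\mathcal X$ is infinite. The class $[s]^{\mathcal X}$ has $\varphi=s$ and $m^*(k)=\max\{k,s\}$. The class $\bigcup_{\theta\in\mathbb N}(\{\theta\}\times[s])^{\mathcal X}$ is $(1,s)$-learnable and also has $\varphi=s$, but $m^*(k)=ks$. To see the lower bound for $s\geq2$, index rows and columns by $[k]\times[s]$ and put the label $(\theta,a')$ in row $(\theta',a')$ and column $(\theta,a)$. This $(k,ks-1)$-array shatters every finite set. Finally, the two-valued functions considered above have $\varphi=\infty$, so no fixed list size suffices for them, even with two candidates.

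## 4 Lower Bounds

This section shows that the rates in Theorems 1 and 2 cannot be improved, apart from the logarithmic factor and the constant in (5).

### 4.1 PAC Learnable Classes

With precise labels, $O(d/\epsilon)$ examples suffice by Lemma A.1. For $m=k$, Theorem 1 pays an additional factor $\ln(k/\epsilon)$. The following construction shows that this factor is necessary, as is the whole trade-off with $m$. An unavoidable logarithm also occurs in group-realizable multi-group learning (Bergam et al., 2026).

For every power of two $p>2m$, fix a map $\psi_p:\mathbb F_p\to\{0,\dots,2m\}$ that takes each nonzero value exactly once. Let $\mathcal X$ be the disjoint union of the blocks $\mathcal X_p=\mathbb F_p^d\times\mathbb F_p$. For $w\in\mathbb F_p^d$, define

$$h_{p,w}(a,b)=\psi_p\big(\langle w,a\rangle+b\big)\qquad\text{for }(a,b)\in\mathcal X_p,$$

and let $h_{p,w}$ be $0$ on all other blocks. Let $\mathcal H$ consist of all these functions.

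**Theorem 4.** *Let $d\ge2$ and $m\ge k\ge2$. The class $\mathcal H$ satisfies $d_1(\mathcal H)\le d$, and for all $\epsilon\le2^{-14}$,*

$$n_{k,m}(\mathcal H,\epsilon)\ge\frac1{1024}\cdot\frac d\epsilon\cdot\frac{\ln(m/\epsilon)}{\ln(2m/k)} .$$

*Proof.* Consider a $1$-pseudo-cube on $t\ge2$ points, and take a member with the most nonzero entries. It has no zero entry, since its neighbor in that coordinate would have more nonzero entries. So the points $(a_i,b_i)$ lie in one block $\mathcal X_p$, and the member comes from some $h_{p,w}$. Its neighbor in coordinate $i$ has a nonzero entry and thus comes from some $h_{p,w'}$. Then $\langle w-w',a_j\rangle$ is zero for $j\ne i$ and nonzero for $j=i$. Hence $a_1,\dots,a_t$ are linearly independent, and $t\le d$.

*The source.* Choose a power of two $p$ with $m/(8\epsilon)\le p<m/(4\epsilon)$. Then $p\ge2^{12}$ and $p>2m$. Draw $w$ uniformly from $\mathbb F_p^d$, and let the target be $h_{p,w}$. Instances are uniform on $\mathcal X_p$. The candidate set of $x$ is $\{0\}\cup R$, where $R$ is a uniformly random $(k-1)$-subset of $[2m]$, conditioned to contain $h_{p,w}(x)$ if this label is nonzero.

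Compare this with the distribution in which $R$ is never conditioned. The label is nonzero with probability $2m/p$, and the conditioning event has probability $(k-1)/(2m)$. Bounding mutual information by the relative entropy to this fixed distribution gives

$$I(w;\mathcal O)\le n\,\frac{2m}p\ln\frac{2m}{k-1}. \tag{6}$$

We show that every learner has error greater than $\epsilon$ if $I(w;\mathcal O)\le(d\ln p)/16$.

*The posterior is spread out.* Let $\pi$ be the posterior of $w$ given $\mathcal O$. Call $w$ *light* if $\pi(w)\le1/(64p)$, and let $\sigma$ be the posterior mass of the light vectors. At most $64p$ vectors are not light, so the entropy of $\pi$ is at most

$$\ln2+(1-\sigma)\ln(64p)+\sigma d\ln p .$$

Since $d\ge2$ and $p\ge2^{12}$, we have $d\ln p-\ln(64p)\ge(d\ln p)/4$ and $\ln2\le(d\ln p)/16$. Consequently,

$$\mathbb E[1-\sigma]\le\frac{I(w;\mathcal O)+\ln2}{(d\ln p)/4}\le\frac12 .$$

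*The label of a new instance is spread out.* We argue as in the leftover hash lemma (Impagliazzo et al., 1989). For $y\in[2m]$, let

$$Q_x(y)=\sum_{w\text{ light}}\pi(w)\,\mathbf 1\{h_{p,w}(x)=y\}.$$

For uniform $x=(a,b)$, the values $\langle w,a\rangle+b$ are uniform and pairwise independent. Given $\mathcal O$, the variable $Q_x(y)$ therefore has mean $\sigma/p$ and variance at most $\sum_{w\text{ light}}\pi(w)^2/p\le1/(64p^2)$.

Any list of size at most $m$ omits at least $m$ nonzero labels. Its posterior probability of error at $x$ is thus at least

$$\frac{m\sigma}p-\sum_{y=1}^{2m}\Big|Q_x(y)-\frac\sigma p\Big| .$$

Taking expectations, the error is at least $m/(2p)-2m/(8p)=m/(4p)>\epsilon$.

A successful learner therefore needs the right-hand side of (6) to exceed $(d\ln p)/16$. The theorem follows from $p/m\ge1/(8\epsilon)$, $\ln p\ge\frac12\ln(m/\epsilon)$, and $2m/(k-1)\le(2m/k)^2$. ∎

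### 4.2 General Classes

Fix $m\ge2$, a real number $c\in[1,m]$ and an integer $d\ge1$. By Lemma B.1, there are a countable $m$-uniform hypergraph with edge set $E$ and constants $c_0,C_0>0$, depending only on $m$ and $c$, such that

- every set of $N$ vertices contains at most $C_0N^c$ edges, and
- for all large $N$, some set of $N$ vertices contains at least $c_0N^c$ edges.

Let $\mathcal X=E\times[d]$ and $\mathcal Y=\{0,\dots,m\}$. Order the vertices within each edge. At an instance $(e,i)$, we say that the nonzero label $y$ *names* the $y$-th vertex of $e$. For a vertex $v$, let $\mathcal H_v$ consist of all functions whose nonzero labels all name $v$. Let $\mathcal H=\bigcup_v\mathcal H_v$.

**Theorem 5.** *For every $k$ with $2\le k\le m$, this class satisfies $d_m(\mathcal H)\le1$ and $a_{k,m}(\mathcal H)\le(m+1)(d+1)$. For all sufficiently small $\epsilon$,*

$$n_{k,m}(\mathcal H,\epsilon)=\Theta\big(d\,\epsilon^{-c}\big).$$

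*The constants and the threshold for $\epsilon$ depend only on $m$ and $c$.*

*Proof.* A nonzero label at one point determines $v$ and leaves at most two possible labels at any other point. Hence $d_m(\mathcal H)\le d_2(\mathcal H)\le1$.

Consider a $(k,m)$-shattered set. Any two nonzero entries of column $j$ at different points occur in a common hypothesis, so they name the same vertex. If column $j$ has nonzero entries at two or more points, it follows that all its nonzero entries name one vertex $v_j$. For each column that has nonzero entries at exactly one point, discard that point. This discards at most $m+1$ points.

At each remaining point $(e,i)$, the diagonal contains all $m$ nonzero labels, so every vertex of $e$ is one of the $v_j$. At most $m+1$ edges have this property, and they account for at most $(m+1)d$ points. This proves the bound on $a_{k,m}(\mathcal H)$.

*Lower bound.* Let $N=\lfloor1/(3m\epsilon)\rfloor$. Take $N$ vertices that contain a set $E'$ of at least $c_0N^c$ edges. For each $x\in E'\times[d]$, choose $y_x\in[m]$ independently and uniformly. Let $P$ be uniform on the pairs $(x,\{0,y_x\})$. Independently, choose $v$ uniformly among the $N$ vertices. Set $h^*(x)=y_x$ if $y_x$ names $v$, and $h^*(x)=0$ in all other cases. Then $h^*\in\mathcal H_v$, and we have a $2$-source.

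For an unseen test point $x$, the pair $(v,y_x)$ is independent of the sample. Each nonzero label is then correct with probability $1/(mN)$, and the label $0$ is correct with probability $1-1/N\ge1/(mN)$. The list omits one of these $m+1$ labels. If $n\le dc_0N^c/2$, the test point is unseen with probability at least $1/2$. The error is then at least $1/(2mN)>\epsilon$.

*Upper bound.* Draw $n_1=\lceil2/\epsilon\rceil$ examples, and let $U$ be the set of vertices of their edges. Then $|U|\le mn_1$.

We assign each edge to one of its vertices, called its *owner*. An edge not contained in $U$ is assigned to a vertex outside $U$. For the edges inside $U$, repeatedly take a vertex of minimum degree, assign to it the remaining edges that contain it, and delete it along with these edges. By the first property of the hypergraph, each vertex of $U$ owns at most $mC_0|U|^{c-1}$ edges.

Now draw $n_2$ further examples. If the test instance occurs among them, predict a candidate set observed for it. Otherwise, predict all labels except the one that names the owner of its edge.

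Let $h^*\in\mathcal H_v$. An error requires that the test instance is absent from the second batch and that $v$ owns its edge. We use the inequality $p(1-p)^n\le1/(n+1)$ twice. First, the probability that $v$ belongs to the test edge but not to $U$ is at most $1/(n_1+1)\le\epsilon/2$. Second, if $v\in U$, then $v$ owns the edges of at most $dmC_0(mn_1)^{c-1}$ instances. Each of them is the test instance and absent from the second batch with probability at most $1/(n_2+1)$. Hence $n_2=O(d\epsilon^{-c})$ suffices. ∎

With $c=m$, Theorem 5 shows that the exponent and the linear dependence on $d$ in (5) are optimal, already for two candidates and $m+1$ labels. With $m=2$, it shows that three labels suffice for a continuum of rates between $1/\epsilon$ and $1/\epsilon^2$. Each of these classes is $(1,2)$-learnable from $O(1/\epsilon)$ precise examples.

## 5 Conclusion

We have characterized the classes that can be learned from candidate sets of bounded size when nothing is known about the false candidates. The two obstructions are the pseudo-cubes familiar from precise labels and shattered arrays. For PAC learnable classes, lists as short as the candidate sets suffice, at a worst-case cost of a factor $\ln(k/\epsilon)$ in sample size. For general classes, ambiguity can change the polynomial rate or rule out every fixed list size.

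Several questions remain. A squared logarithm separates (5) from Theorem 5, and our constant $C_{\ell,m}$ grows quickly. The learners are not computationally efficient in general. Finally, we have assumed that the target belongs to $\mathcal H$, and we do not know the best guarantee for lists of a given size when this holds only approximately.

## Appendix A.

The following lemmas use the arguments of Haussler et al. (1994) and David et al. (2016). We include them because we need versions for partial functions and lists. In both, $\mathcal G$ is a class of partial functions on $\mathcal X$ with $d_\ell(\mathcal G)\le d$, where $d\ge1$ is an integer.

**Lemma A.1.** *There is a deterministic map $\mathcal A$ from labeled sequences to $\ell$-list functions with the following property. For every $g\in\mathcal G$ and every distribution on its domain, $\mathcal A$ trained on $t$ i.i.d. examples labeled by $g$ has expected error at most $d/(t+1)$.*

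*Proof.* For each finite $Z\subseteq\mathcal X$, fix the maps given by Fact 1 for the patterns of $\mathcal G$ on $Z$. If the test point occurs in the training sequence, return its label. Otherwise, let $Z$ consist of the training points and the test point, and apply the map for the test point's coordinate.

Among any $t+1$ examples labeled by $g$, leaving one out causes an error only if its instance occurs exactly once. The set $Z$ is the same in all these cases, so there are at most $d$ errors. The claim follows by exchangeability. ∎

**Lemma A.2.** *For each $n\ge2$, there is a map $\mathcal R$ from labeled sequences to $\ell$-list functions with the following property. For every sample of at most $n$ examples labeled by some $g\in\mathcal G$, there is a sequence of at most $8(\ell+1)d\,\lceil(\ell+1)\ln(2n)\rceil$ of its examples whose image under $\mathcal R$ covers the whole sample.*

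*Proof.* Map the empty sequence to the empty list, which handles the empty sample. Let $t=8(\ell+1)d$ and $N=\lceil(\ell+1)\ln(2n)\rceil$. By Lemma A.1 and the minimax theorem, there is a distribution over sequences of $t$ examples from the sample such that $\mathcal A$, trained on a random sequence, misses each fixed example with probability at most $1/(8(\ell+1))$.

Draw $N$ such sequences independently. By (2), a fixed example is missed at least $N/(\ell+1)$ times with probability at most $(e/8)^{N/(\ell+1)}\le1/(2n)$. Hence, for some choice of the sequences, the label of every example occurs in more than $\ell N/(\ell+1)$ of the $N$ lists at its instance.

Let $\mathcal R$ split its input into $N$ blocks of length $t$, apply $\mathcal A$ to each block, and keep at each instance the labels that occur in more than $\ell N/(\ell+1)$ lists. There are at most $\ell$ such labels. On inputs of any other length, $\mathcal R$ returns the empty list. ∎

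## Appendix B.

**Lemma B.1.** *For every integer $m\ge2$ and real $c\in[1,m]$, there are constants $c_0,C_0>0$ and a countable $m$-uniform hypergraph in which every set of $N$ vertices contains at most $C_0N^c$ edges and, for all large $N$, some set of $N$ vertices contains at least $c_0N^c$ edges.*

*Proof.* For $c=m$, take the complete hypergraph. For $c<m$, let $C_0=\max\{e^2,1/(m-c)\}$. On $N$ vertices, include each $m$-set independently with probability $N^{c-m}$. The expected number of edges is at least $N^c/m^m$. By Chebyshev's inequality, at least half this number are present with probability tending to one.

A fixed set of $u$ vertices contains at most $u^mN^{c-m}$ edges in expectation. By (2), it contains at least $C_0u^c$ edges with probability at most

$$\left(\frac e{C_0}\Big(\frac uN\Big)^{m-c}\right)^{C_0u^c}\le e^{-7u}\Big(\frac uN\Big)^u .$$

There are at most $(eN/u)^u$ such sets, and $\sum_{u\ge1}e^{-6u}<1/2$. For each large $N$, some hypergraph on $N$ vertices therefore has both properties, with $c_0=1/(2m^m)$.

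Take the disjoint union of these hypergraphs over $N$. The upper bound is preserved because $\sum_iu_i^c\le(\sum_iu_i)^c$ for $c\ge1$. ∎
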